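\documentclass[a4paper]{amsart}

\newcommand{\ys}{y^{\sigma}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tnorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\sset}{A_\varphi}
\newcommand{\DD}{\mathcal{D}}

\theoremstyle{plain}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Statistical inverse problems on convex sets]{Minimax rates for
statistical inverse problems on convex sets with a given modulus of
continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
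We ask what the error of a linear ill-posed problem under bounded noise
tells about its error under white noise, when the solution lies in an
arbitrary convex set. The minimax formula for general source sets
remains an upper bound once its variance term is replaced by a profile
which obeys one integral constraint, and ellipsoids show that this
constraint is sharp. Under H\"older stability, source sets turn out to
be the hardest convex sets on average over the noise level. For
exponentially decaying singular numbers a logarithmic loss against
bounded noise does occur, but on a fixed convex set it is confined to
noise levels of logarithmic density zero.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $T\colon X\to Y$ be an injective compact operator between infinite
dimensional real Hilbert spaces, with singular numbers
$s_1\ge s_2\ge\dots>0$ and singular vectors $Tv_j=s_ju_j$. An element
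$x$ of a known set $M\subset X$ is to be recovered from
\begin{equation}\label{eq:base}
\ys=Tx+\sigma\xi,
\end{equation}
where $\xi$ is Gaussian white noise. The minimax error is
\[
e(M,\sigma):=\inf_{\hat x}\sup_{x\in M}
\lr{\E\norm{\hat x(\ys)-x}^2}^{1/2},
\]
and it is non-decreasing in $\sigma$. In the classical theory the noise
is instead any element of norm at most $\delta$. The minimax error then
lies between $\omega(M,\delta)$ and $2\omega(M,\delta)$, with the
\emph{modulus of continuity}
\[
\omega(M,\delta):=\sup\set{\norm h:\ h\in M_0,\ \norm{Th}\le\delta},
\qquad M_0:=\tfrac12(M-M).
\]
Both errors are well understood on source sets.

\begin{definition}[source set]
An index function is a continuous non-decreasing function
$\varphi\colon[0,\infty)\to[0,\infty)$ which vanishes exactly at zero.
Its source set is $\sset:=\set{\varphi(T^*T)v:\ \norm v\le1}$.
\end{definition}

Splitting the singular expansion of $x\in\sset$ at the level $t>0$
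gives $\norm x^2\le\varphi^2(t^2)+\norm{Tx}^2/t^2$. Minimizing over $t$
yields the classical rate. For white noise we put
\[
N(t):=\#\set{j:\ s_j>t},\qquad \rho_T^2(t):=\sum_{s_j>t}\frac1{s_j^2}.
\]
In this notation the result of Ding and Math\'e~\cite{DM} reads
\begin{equation}\label{eq:DM}
e^2(\sset,\sigma)\le
\inf_{t>0}\set{\varphi^2(t^2)+\sigma^2\rho_T^2(t)}
\le4.84\,e^2(\sset,\sigma).
\end{equation}
Thus the passage from bounded to white noise replaces $1/t$ by
$\rho_T(t)$. These authors point out that for exponentially decaying
singular numbers this leaves the rate unchanged.

In many applications one has a conditional stability estimate, that is,
a bound for $\omega(M,\delta)$, on a set which bears no visible
relation to the singular vectors. We therefore keep the classical rate
of $\sset$ and discard all further structure.

\begin{definition}[stable set]
A non-empty set $M\subset X$ is \emph{$\varphi$-stable} if
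\begin{equation}\label{eq:stable}
\omega^2(M,\delta)\le\inf_{t>0}\set{\varphi^2(t^2)+\frac{\delta^2}{t^2}},
\qquad\delta>0.
\end{equation}
\end{definition}

How large can the function $\sigma\mapsto e(M,\sigma)$ be on a convex
$\varphi$-stable set, and is the source set the worst case? The answer
is given in terms of the following notion.

\begin{definition}[variance profile]
A non-increasing function $\rho\colon(0,\infty)\to[0,\infty)$ is a
\emph{variance profile} for $T$ if
\begin{equation}\label{eq:budget}
\int_{2s}^\infty t\rho^2(t)\,dt\le N(s),\qquad s>0.
\end{equation}
\end{definition}

The function $\rho_T$ is such a profile, and it essentially
exhausts~\eqref{eq:budget}, because
\begin{equation}\label{eq:rhoT}
\int_s^\infty t\rho_T^2(t)\,dt
=\frac12\sum_{s_j>s}\lr{1-\frac{s^2}{s_j^2}}.
\end{equation}
Our main result is the following.

\begin{theorem}
Let $\varphi$ be any index function.
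\begin{enumerate}
\item[(a)] For every convex $\varphi$-stable set $M$ there is a
variance profile $\rho_M$ such that, with an absolute constant $C$,
\begin{equation}\label{eq:upper}
e^2(M,\sigma)\le C\inf_{t>0}\set{\varphi^2(t^2)+\sigma^2\rho_M^2(t)},
\qquad\sigma>0.
\end{equation}
\item[(b)] For every variance profile $\rho$ there is a
$\varphi$-stable ellipsoid $M$ such that
\begin{equation}\label{eq:lower}
e(M,\sigma)\ge\tfrac12\min\set{\varphi(t^2/64),\ \sigma\rho(t)}
\end{equation}
for all $\sigma>0$ and all $t$ with $t\rho(t)\ge5$.
\end{enumerate}
\end{theorem}

By monotonicity, the infimum in~\eqref{eq:upper} agrees within a
factor~$2$ with $\sup_t\min\{\varphi^2(t^2),\sigma^2\rho_M^2(t)\}$.
So the two bounds match, up to constants and a dilation of $t$, in the
range where $\rho(t)$ is at least a multiple of its classical
counterpart $1/t$. One may read $t^2\rho^2(t)$ as the number of noisy
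dimensions at the spectral scale $t$. It is easy to bound each of these
numbers by the count of the larger singular numbers.
Inequality~\eqref{eq:budget} says that this count even bounds their
\emph{sum} over all dyadic scales. A convex set can spend each singular
number only once.

For H\"older stability this turns into a statement about noise levels.
Let $\varphi(t)=t^\nu$ with $\nu>0$, and put
\begin{equation}\label{eq:DD}
\theta:=\frac{2\nu}{2\nu+1},\qquad \eta_j:=s_j^{2\nu+1},\qquad
\DD(\sigma):=\inf_{D\ge0}\set{D+\frac{\eta_{D+1}^2}{\sigma^2}}.
\end{equation}
The right hand side of~\eqref{eq:stable} then lies between
$\delta^{2\theta}$ and $2\delta^{2\theta}$.

\begin{corollary}
Let $\varphi(t)=t^\nu$. For every convex $\varphi$-stable set $M$ and
all $\sigma>0$,
\begin{equation}\label{eq:average}
\int_\sigma^\infty\lr{\frac{e(M,\tau)}{\tau^\theta}}^{2/\theta}
\frac{d\tau}\tau\le C_\nu\,\DD(\sigma)\le
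C_\nu'\int_\sigma^\infty\lr{\frac{e(\sset,\tau)}{\tau^\theta}}^{2/\theta}
\frac{d\tau}\tau .
\end{equation}
In particular,
$\liminf_{\sigma\to0}e(M,\sigma)/e(\sset,\sigma)\le C_\nu''$. The
constants depend only on $\nu$.
\end{corollary}

We shall see in Section~\ref{sec:examples} that the $\liminf$ cannot be
replaced by a $\limsup$, and that convexity cannot be dropped.

\section{Proof of the theorem}
\label{sec:proof}

The proof rests on four observations.
\begin{enumerate}
\item Above the scale $2s_{D+1}$, stability survives the restriction to
the first $D$ data coefficients.
\item In dimension $D$, all scales together can be controlled by finite
sets of linear functionals whose logarithmic sizes add up to $O(D)$.
\item Fitting these functionals to the data gives the
bound~\eqref{eq:upper}.
\item On suitable subspaces the singular numbers of $T$ can be lowered
at will, and this gives~\eqref{eq:lower}.
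\end{enumerate}
For $D\ge0$ we let $P_Dy:=(\scalar y{u_j})_{j\le D}\in\R^D$ and
$T_D:=P_DT$.

\begin{lemma}\label{lem:finite}
Let $M$ be $\varphi$-stable and $t\ge2s_{D+1}$. If $h\in bM_0$ for some
$b\ge0$, then
\[
\norm h\le2\lr{b\,\varphi(t^2)+\frac{\norm{T_Dh}}t}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:stable} and homogeneity,
$\norm h^2\le b^2\varphi^2(t^2)+\norm{Th}^2/t^2$. Moreover,
$\norm{Th}^2\le\norm{T_Dh}^2+t^2\norm h^2/4$. The last term can be
absorbed on the left.
\end{proof}

The case $D=0$ shows that stable sets are bounded.

The second observation is the heart of the matter. Let
$(V,\norm\cdot)$ be a Euclidean space of dimension at most $D$, which
carries a second norm $|\cdot|$ with dual norm $|\cdot|_*$. Let
$a_n,b_n>0$, $n\in\Z$, satisfy $a_{n+1}=100a_n$ and
$b_{n+1}\le b_n/100$. We consider the convex bodies and their polars
\begin{align*}
B_n&:=\set{z+z':\ \norm z\le a_n,\ |z'|\le b_n},\\
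H_n&:=\set{g\in V:\ a_n\norm g+b_n|g|_*\le1},
\end{align*}
and we let
\[
\tnorm z:=\sup_{n\in\Z}\ \max_{g\in H_n}\scalar gz .
\]
By the bipolar theorem, $\tnorm z\le\lambda$ if and only if
$z\in\lambda B_n$ for all $n$. This defines a norm, since
$\tnorm z\le\max\{\norm z/a_0,|z|/b_0\}<\infty$.

\begin{lemma}\label{lem:nets}
There are finite sets $F_n\subset H_n$, each containing $0$, such that
\begin{equation}\label{eq:nets}
\sum_{n\in\Z}\log\#F_n\le16D\qquad\text{and}\qquad
\tnorm z\le2\max_{n\in\Z}\ \max_{f\in F_n}\scalar fz,\quad z\in V.
\end{equation}
\end{lemma}

\begin{proof}
Put $Z_n:=\set{z:\ \norm z\le2a_{n+1},\ |z|\le2b_{n-1}}$, and introduce
the norms $p_n(g):=\max_{z\in Z_n}\scalar gz$. Let $F_n$ be a maximal
subset of $H_n$ which contains $0$ and satisfies $p_n(f-f')>1/4$ for
$f\ne f'$. It is finite by compactness.

We first bound the cardinalities. For $g\in H_l$ we have
\begin{equation}\label{eq:decay}
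p_n(g)\le2\min\set{\frac{a_{n+1}}{a_l},\frac{b_{n-1}}{b_l}}
\le2\cdot100^{1-|l-n|},
\end{equation}
where the first quotient is used for $l\ge n$ and the second one for
$l<n$. Let $I\subset\Z$ be a finite set of numbers of equal parity, and
let $p:=\max_{n\in I}p_n$. For every choice of $f_l\in F_l$, $l\in I$,
and every $n\in I$, inequality~\eqref{eq:decay} gives
\[
p_n\Big(\sum_{l\in I,\ l\ne n}f_l\Big)
\le4\sum_{i\ge1}100^{1-2i}<\frac1{24}.
\]
Hence $p(\sum_{l\in I}f_l)\le201$. If two choices differ at the index
$n$, then their sums have $p_n$-distance larger than $1/4-2/24=1/6$.
Thus we have found $\prod_{l\in I}\#F_l$ disjoint $p$-balls of radius
$1/12$ inside a $p$-ball of radius $201+1/12$. Comparing volumes,
\[
\prod_{l\in I}\#F_l\le2413^D\le e^{8D}.
\]
The two parities together give the first assertion. In particular,
$F_n=\{0\}$ for all but finitely many $n$.

For the second assertion let $\tnorm z=1$, and fix $n$. Since $z$
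belongs to $B_{n-1}$ and to $B_{n+1}$, we can write
$z=z_-+z_-'=z_++z_+'$ with
\[
\norm{z_\pm}\le a_{n\pm1},\qquad|z_\pm'|\le b_{n\pm1}.
\]
Then $z_-+z_+'\in B_n/100$, and the remainder
\[
z-z_--z_+'=z_+-z_-=z_-'-z_+'
\]
lies in $Z_n$. Given $g\in H_n$, maximality provides $f\in F_n$ with
$p_n(g-f)\le1/4$. Therefore $\scalar{g-f}z\le2/100+1/4<1/2$. Taking the
supremum over $g$ and $n$ we obtain
$1\le\max_n\max_{f\in F_n}\scalar fz+1/2$, as claimed.
\end{proof}

\begin{remark}
Each single set $F_n$ may be of size $e^{cD}$. The gain in
Lemma~\ref{lem:nets} is that the volume argument is applied to all
scales at once, with a bound which does not depend on their number.
\end{remark}

We now construct the estimator.

\begin{lemma}\label{lem:estimator}
Let $M$ be convex and $\varphi$-stable, and let $D\ge0$. There is a
non-increasing function $\rho_{M,D}\ge0$ on $[2s_{D+1},\infty)$ with
$\int_{2s_{D+1}}^\infty t\rho_{M,D}^2(t)\,dt\le D$ and
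\[
e(M,\sigma)\le C_0\lr{\varphi(t^2)+\sigma\rho_{M,D}(t)},
\qquad t\ge2s_{D+1},\ \sigma>0,
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
The set $K:=T_D(M_0)\subset\R^D$ is bounded, convex and symmetric. Its
Minkowski functional $|\cdot|$ is therefore a norm on the linear span
$V$ of $K$, and $|z|\le b$ implies $z\in2bK$. With $q:=10^4$ we let
\[
t_n:=2s_{D+1}q^n,\quad\varphi_n:=\varphi(t_n^2),\quad
a_n:=\sqrt{t_n},\quad b_n:=\frac1{\sqrt{t_n}\,\varphi_n},\qquad n\in\Z.
\]
These sequences are as required above. Let $F_n$ be the sets from
Lemma~\ref{lem:nets}, put $\ell_n:=\log\#F_n$, and fix $m\ge0$.

\emph{Step 1.} We claim that
\begin{equation}\label{eq:reiteration}
\norm h\le2\varphi_m+220\,\frac{\tnorm{T_Dh}}{\sqrt{t_m}},
\qquad h\in M_0.
\end{equation}
Let $\lambda:=\tnorm{T_Dh}$. For $n\ge m$ we have
$T_Dh\in\lambda B_n$, so there is $h_n\in2\lambda b_nM_0$ with
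$\norm{T_D(h-h_n)}\le\lambda a_n$. By convexity,
\[
h-h_m\in(1+2\lambda b_m)M_0,\qquad h_n-h_{n+1}\in4\lambda b_nM_0,
\]
and also $\norm{T_D(h_n-h_{n+1})}\le101\lambda a_n$. We apply
Lemma~\ref{lem:finite} with $t=t_m$ and $t=t_n$, respectively. Since
$b_n\varphi_n=a_n/t_n=t_n^{-1/2}$, this gives
\[
\norm{h-h_m}\le2\varphi_m+\frac{6\lambda}{\sqrt{t_m}},\qquad
\norm{h_n-h_{n+1}}\le\frac{210\lambda}{\sqrt{t_n}}.
\]
As $M_0$ is bounded, $h_n\to0$. Summation over $n\ge m$
yields~\eqref{eq:reiteration}.

\emph{Step 2.} Consider on $\R^D$ the seminorm
\[
S(z):=\max_{n\ge m}\ \max_{f\in F_n}|\scalar fz|.
\]
The omitted functionals are controlled a priori. Indeed, if $n<m$,
$f\in F_n$ and $h\in M_0$, then
$\scalar f{T_Dh}\le|f|_*\le1/b_n\le\sqrt{t_m}\,\varphi_m$.
Thus~\eqref{eq:nets} and~\eqref{eq:reiteration} imply
\begin{equation}\label{eq:S}
\norm h\le442\,\varphi_m+440\,\frac{S(T_Dh)}{\sqrt{t_m}},
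\qquad h\in M_0.
\end{equation}
Given $\varepsilon>0$, let $\hat x$ be the first element in a fixed
dense sequence of $M$ which minimizes $x'\mapsto S(P_D\ys-T_Dx')$ over
$M$ to within $\varepsilon$. This is a measurable estimator. For
$x\in M$, the element $h:=(\hat x-x)/2$ lies in $M_0$ and satisfies
\begin{equation}\label{eq:fit}
S(T_Dh)\le\sigma S(P_D\xi)+\varepsilon/2.
\end{equation}

\emph{Step 3.} For $k\ge2$ centered Gaussian variables $\zeta_i$ of
variance at most one, Jensen's inequality and
$\E e^{\zeta_i^2/4}\le\sqrt2$ show that
$\E\max_i\zeta_i^2\le4\log(\sqrt2k)\le6\log k$. Every $f\in F_n$ has
$\norm f\le t_n^{-1/2}$, and the sets $F_n=\{0\}$ do not contribute.
Hence $\E S^2(P_D\xi)\le6\sum_{n\ge m}\ell_n/t_n$. Inserting this and
\eqref{eq:fit} into~\eqref{eq:S}, and letting $\varepsilon\to0$, we
arrive at
\[
e(M,\sigma)\le884\,\varphi_m+880\sqrt6\,\sigma R_m,\qquad
R_m^2:=\frac1{t_m}\sum_{n\ge m}\frac{\ell_n}{t_n}.
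\]
We let $\rho_{M,D}(t):=R_m/(4q)$ for $t_m\le t<t_{m+1}$. This function
is non-increasing, and the error bound holds with $C_0=10^8$. Finally,
\[
\int_{t_0}^\infty t\rho_{M,D}^2(t)\,dt\le\frac1{32}\sum_{m\ge0}t_m^2R_m^2
=\frac1{32}\sum_{n\ge0}\ell_n\sum_{m=0}^n\frac{t_m}{t_n}
\le\frac1{16}\sum_{n\ge0}\ell_n\le D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (a)]
Let $\rho_M(t):=\inf\set{\rho_{M,D}(t):\ 2s_{D+1}\le t}$. This function
is finite and non-increasing, and Lemma~\ref{lem:estimator}
gives~\eqref{eq:upper} with $C=2C_0^2$. For $s>0$ take $D=N(s)$. Then
$s_{D+1}\le s$, so that $\rho_M\le\rho_{M,D}$ on $[2s,\infty)$. This
proves~\eqref{eq:budget}.
\end{proof}

We turn to the lower bound. An orthonormal system $(w_j)$ in $X$ will
be called \emph{diagonal with values $(r_j)$} if the images $Tw_j$ are
orthogonal and $\norm{Tw_j}=r_j$. Splitting at $t$, as for source sets,
shows that the ellipsoid
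\begin{equation}\label{eq:ellipsoid}
\Big\{\sum_j\varphi(r_j^2)c_jw_j:\ \sum_jc_j^2\le1\Big\}
\end{equation}
is then $\varphi$-stable.

\begin{lemma}\label{lem:diagonal}
\begin{enumerate}
\item[(i)] Let $J\subset\N$ have an infinite complement, and let
$0<r_j\le s_j$ for $j\in J$. Then there is a diagonal system with
values $(r_j)_{j\in J}$.
\item[(ii)] Let $w_1,\dots,w_k$ be diagonal with values
$r_1,\dots,r_k$. If $M$ contains a translate of the ball of radius $R$
in their span, then
\[
e^2(M,\sigma)\ge\frac14\min\Big\{R^2,\ \sigma^2\sum_{j=1}^kr_j^{-2}\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose distinct indices $i(j)\notin J$ with $s_{i(j)}\le r_j$. By
continuity, some unit vector $w_j$ in the span of $v_j$ and $v_{i(j)}$
has $\norm{Tw_j}=r_j$. These planes are mutually orthogonal, and so are
their images.

(ii) Choose $c\le1$ such that $\sum_j(c\sigma/r_j)^2$ equals the above
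minimum. As a prior we take the center of the ball plus
$\sum_j\pm(c\sigma/r_j)w_j$, with independent uniform signs. The
problem splits into $k$ independent ones, where the $j$th sign is
observed with a signal-to-noise ratio $c$. If $\pi$ is the posterior
probability of a plus sign, then the posterior variance of the sign is
$4\pi(1-\pi)\ge2\min\{\pi,1-\pi\}$. The latter has the mean
$2\Phi(-c)\ge2\Phi(-1)>1/4$, with $\Phi$ the standard normal
distribution function. Summing over $j$ bounds the Bayes risk as
claimed.
\end{proof}

\begin{proof}[Proof of part (b)]
For $n\in\Z$ let $m_n:=\lfloor4^n\rho^2(2^n)/6\rfloor$. Monotonicity
gives $\int_{2^{n-1}}^{2^n}t\rho^2(t)\,dt\ge\frac38\,4^n\rho^2(2^n)$,
and hence~\eqref{eq:budget} yields
\[
\sum_{n\ge l}m_n\le\frac49\int_{2^{l-1}}^\infty t\rho^2(t)\,dt
\le\frac12N(2^{l-2}),\qquad l\in\Z.
\]
We list the numbers $2^{n-2}$, each repeated $m_n$ times, as a finite
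or infinite sequence $r_1\ge r_2\ge\dots$ The last inequality shows
that $2j\le N(r_j)$, that is, $r_j<s_{2j}$.
Lemma~\ref{lem:diagonal}(i), applied with even indices, provides a
diagonal system with these values. Let $M$ be the
ellipsoid~\eqref{eq:ellipsoid}.

Suppose that $t\rho(t)\ge5$ and $2^n\le t<2^{n+1}$. Then
$4^n\rho^2(2^n)/6>1$, so that $m_n\ge4^n\rho^2(t)/12$. The set $M$
contains the ball of radius $\varphi(4^{n-2})\ge\varphi(t^2/64)$ in the
span of the $m_n$ vectors with the value $2^{n-2}$. Since
$m_n/4^{n-2}\ge\rho^2(t)$, Lemma~\ref{lem:diagonal}(ii)
gives~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of the corollary]
Implied constants depend only on $\nu$. We first note that
\begin{equation}\label{eq:maxmin}
\max_j\min\set{j,\frac{\eta_j^2}{\sigma^2}}\le\DD(\sigma)
\le2\max_j\min\set{j,\frac{\eta_j^2}{\sigma^2}}.
\end{equation}
On the left we use that $D\ge j$ or $\eta_{D+1}\ge\eta_j$. On the right
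we take the largest $D$ with $D\le\eta_D^2/\sigma^2$, or $D=0$ if there
is none.

Fix $D$, and let $t(\tau):=\inf\set{t:\ \tau\rho_M(t)\le t^{2\nu}}$.
By~\eqref{eq:upper} we have $e(M,\tau)\lesssim t(\tau)^{2\nu}$. Since
$4\nu/\theta=4\nu+2$, this implies
\[
e(M,\tau)^{2/\theta}\lesssim t(\tau)^{4\nu+2}\lesssim\eta_{D+1}^2+
\int_{2s_{D+1}}^\infty t^{4\nu+1}\chi_{(\tau\rho_M(t)>t^{2\nu})}\,dt .
\]
We integrate against $\tau^{-3}d\tau$ over $(\sigma,\infty)$. By
Fubini's theorem and~\eqref{eq:budget},
\[
\int_\sigma^\infty e(M,\tau)^{2/\theta}\frac{d\tau}{\tau^3}\lesssim
\frac{\eta_{D+1}^2}{\sigma^2}+\int_{2s_{D+1}}^\infty t\rho_M^2(t)\,dt
\le\frac{\eta_{D+1}^2}{\sigma^2}+D.
\]
This is the first inequality in~\eqref{eq:average}.

For the source set, Lemma~\ref{lem:diagonal}(ii) shows that
$e(\sset,\tau)\ge t^{2\nu}/2$ whenever $\tau\rho_T(t)\ge t^{2\nu}$.
Therefore
\[
e(\sset,\tau)^{2/\theta}\gtrsim
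\int_0^\infty t^{4\nu+1}\chi_{(\tau\rho_T(t)\ge t^{2\nu})}\,dt,
\]
and the same integration gives
\[
\int_\sigma^\infty e(\sset,\tau)^{2/\theta}\frac{d\tau}{\tau^3}\gtrsim
\int_0^\infty t\min\set{\frac{t^{4\nu}}{\sigma^2},\ \rho_T^2(t)}dt.
\]
Fix $j$. If $\rho_T^2(t)\le t^{4\nu}/\sigma^2$ for all $t\ge s_j/2$,
then the last integral is at least $3j/8$, by~\eqref{eq:rhoT}.
Otherwise, by monotonicity, the minimum equals $t^{4\nu}/\sigma^2$ on
$(0,s_j/2)$, and the integral is $\gtrsim\eta_j^2/\sigma^2$. In view
of~\eqref{eq:maxmin} this proves the second inequality. The assertion
about the $\liminf$ follows because $\DD(\sigma)\to\infty$ as
$\sigma\to0$.
\end{proof}

\section{Discussion and examples}
\label{sec:examples}

The starting point of this note is the comparison made in~\cite{DM}
between formula~\eqref{eq:DM} and the classical rates on source sets,
for which we refer to~\cite{MP}. For linear functionals on convex sets,
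Donoho~\cite{Don} showed that white noise and bounded noise of the same
level are equally hard, up to constants. The theorem describes what
remains of this principle when the whole element is to be recovered.

Several studies carry classical rates over to random noise. The lifting
in~\cite{GHR} requires noise with values in the data space. The results
in~\cite{HW} cover white noise, for smoothness expressed through the
spectral decomposition of $T^*T$, and minimax rates under link
conditions are given in~\cite{CR}. Closest to our setting is~\cite{WH},
where Tikhonov regularization is analyzed under conditional stability
and white noise. That study allows for nonlinear operators, but it
works in a Hilbert scale, assumes an additional interpolation
inequality, and concerns upper bounds. We are not aware of earlier
results which constrain the errors of one convex set jointly over all
noise levels.

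Some of our tools are borrowed. The estimator in
Lemma~\ref{lem:estimator} is a polyhedral estimate in the sense of
Juditsky and Nemirovski~\cite{JN}; what is new is the choice and the
count of the functionals in Lemma~\ref{lem:nets}. The norm
$\tnorm\cdot$ comes from the $K$-method of interpolation,
and~\eqref{eq:reiteration} is a reiteration argument, see~\cite{BL}.
Estimates like Lemma~\ref{lem:finite} are familiar from stability with
finitely many measurements~\cite{AS}. Lemma~\ref{lem:diagonal}(i) is an
easy case of the converse to Cauchy's interlacing theorem~\cite{FP},
and part~(ii) is the hyperrectangle bound from~\cite{DLM}. We made no
attempt to obtain a good constant $C$, and we make no claim about the
cost of computing the estimator.

A common route to rates under white noise is to estimate $Tx$ first and
then to insert the error into the stability estimate, see for
instance~\cite{NGW}. For $\varphi(t)=t^\nu$ this leads to the bound
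\[
E(\sigma):=\lr{\sigma\sqrt{\DD(\sigma)}}^\theta .
\]
It cannot be improved at any single noise level. However, one convex
set can attain it at all noise levels only for a special class of
operators.

\begin{proposition}
Let $\varphi(t)=t^\nu$. In (i) and (ii) the implied constants depend
only on~$\nu$.
\begin{enumerate}
\item[(i)] Every $\varphi$-stable set, convex or not, satisfies
$e(M,\sigma)\lesssim E(\sigma)$. For each $\sigma$ there is a convex
one with $e(M,\sigma)\gtrsim E(\sigma)$.
\item[(ii)] There is a compact $\varphi$-stable set with
$e(M,\sigma)\gtrsim E(\sigma)$ for all $\sigma>0$.
\item[(iii)] A convex $\varphi$-stable set with
$\liminf_{\sigma\to0}e(M,\sigma)/E(\sigma)>0$ exists if and only if
$\sup_js_j/s_{2j}<\infty$. In this case $\sset$ is such a set.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\hat x\in M$ nearly minimize $\norm{P_D\ys-T_Dx'}$. As
in~\eqref{eq:fit}, Lemma~\ref{lem:finite} gives
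$e(M,\sigma)\le4(t^{2\nu}+\sigma\sqrt D/t)$ for $t\ge2s_{D+1}$. We take
$t=\max\{2s_{D+1},(\sigma\sqrt D)^{1/(2\nu+1)}\}$ and optimize over $D$.

For the lower bounds, let $j$ maximize $\min\{\eta_j,\sigma\sqrt j\}$,
and write the maximal value as $t^{2\nu+1}$. By maximality
and~\eqref{eq:maxmin},
\begin{equation}\label{eq:t}
s_{j+1}\le t\le s_j,\qquad
\frac{\sigma\sqrt j}t\ge t^{2\nu}\gtrsim E(\sigma).
\end{equation}
By Lemma~\ref{lem:diagonal} there is a diagonal system of $j$ vectors
with the common value $t$, and the corresponding
ball~\eqref{eq:ellipsoid} has an error of at least $t^{2\nu}/2$.

(ii) For $n\ge0$ let $\delta_n:=4^{-n}\eta_1=:t_n^{2\nu+1}$. Take a
diagonal system of $\#\{i:s_i\ge t_n\}$ vectors with the common value
$t_n$, and let $U_n$ be the ball of radius $t_n^{2\nu}=\delta_n^\theta$
in its span. The set
\[
M':=\{0\}\cup\bigcup_{n\ge0}\lr{\frac{3\delta_n}{s_1}v_1+U_n}
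\]
is compact. On its $n$th piece we have
$2\delta_n\le\norm{Tx}\le4\delta_n$ and $\norm x\le4\delta_n^\theta$.
Let $h=(x-x')/2$ with $x$ in this piece. If $x'$ lies in the same
piece, then $\norm h\le\norm{Th}^\theta$. If $x'$ lies in a later piece
or is zero, then $\norm{Th}\ge\delta_n/2$ and
$\norm h\le4\delta_n^\theta$. Hence $\omega(M',\delta)\le8\delta^\theta$,
and $M:=8^{-(2\nu+1)}M'$ is $\varphi$-stable. Given $\sigma$, take $j$
and $t$ as in~\eqref{eq:t}, and let $n$ be the first index with
$t_n\le t$. Then $t_n\gtrsim t$, and $U_n$ has dimension at least $j$.
Lemma~\ref{lem:diagonal}(ii) gives $e(M,\sigma)\gtrsim t^{2\nu}$.

(iii) Suppose that such a set exists. By the corollary there are $C_1$
and $\sigma_0$ with
$\int_\sigma^{\sigma_0}\DD(\tau)\,d\tau/\tau\le C_1\DD(\sigma)$ for
$\sigma\le\sigma_0$. For $\sigma=\eta_{2j}/\sqrt j$ we have
$\DD(\sigma)\le3j$, whereas~\eqref{eq:maxmin} gives $\DD(\tau)\ge j$
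for $\tau\le\eta_j/\sqrt j$. Thus $\log(\eta_j/\eta_{2j})\le3C_1$ for
large $j$.

Conversely, let $s_i\le C_2s_{2i}$ for all $i$, and take $j$ and $t$ as
in~\eqref{eq:t}. For $j/2\le i\le j$ we find
$s_i\le C_2s_j\le C_2^2s_{j+1}\le C_2^2t$. The source set contains the
ball of radius $t^{2\nu}$ in the span of these $v_i$, so
Lemma~\ref{lem:diagonal}(ii) yields
$e(\sset,\sigma)\gtrsim C_2^{-2}t^{2\nu}$.
\end{proof}

We now look at severely ill-posed operators, $s_j\asymp e^{-pj}$. Here
$\DD(\sigma)\asymp\log(1/\sigma)$, and the source set has the classical
rate $\sigma^\theta$. For every convex $\varphi$-stable set,
\eqref{eq:average} and Markov's inequality give
\begin{equation}\label{eq:density}
\frac1{\log(1/\sigma)}\int_\sigma^1
\chi_{(e(M,\tau)>\lambda\tau^\theta)}\frac{d\tau}\tau
\le C_{T,\nu}\,\lambda^{-2/\theta},\qquad\lambda>0,\ \sigma\le\tfrac12 .
\end{equation}
So the classical rate holds at most noise levels, where it improves the
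bound $E(\sigma)$ by the factor $\log^{\theta/2}(1/\sigma)$. By
part~(ii) of the proposition this fails without convexity.

Exceptional noise levels do occur, even on ellipsoids. Let
$t_k:=\exp(-2^k)$, and
\[
\rho^2(t):=c\max\set{2^k/t_k^2:\ k\ge k_0,\ t_k\ge t},
\]
with $\rho(t):=0$ for $t>t_{k_0}$. The integral in~\eqref{eq:budget}
vanishes for $2s\ge t_{k_0}$, and otherwise it is at most
$c\log(1/s)$. Hence $\rho$ is a variance profile if $c$ is small and
$k_0$ is large. Part~(b) of the theorem gives one ellipsoid with
\[
e(M,\sigma_k)\gtrsim\lr{\sigma_k\sqrt{\log(1/\sigma_k)}}^\theta,
\qquad\sigma_k:=2^{-k/2}t_k^{2\nu+1},
\]
for all large $k$. For this set
$\limsup_{\sigma\to0}e(M,\sigma)/e(\sset,\sigma)=\infty$.

Table~\ref{tab:rates} collects the rates which follow
from~\eqref{eq:DM}, the corollary and the proposition. Each entry is
the level $\delta$ of bounded noise which produces the same error
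$\delta^\theta$. In the last two rows, some set of the class has at
least the stated order for all small $\sigma$, and no set exceeds it by
a factor which tends to infinity.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
\hline
 & $s_j\asymp j^{-p}$ & $s_j\asymp e^{-pj^\beta}$, $0<\beta\le1$\\\hline
source set & $\sigma^{2\gamma/(2\gamma+1)}$
 & $\sigma L^{(1-\beta)/(2\beta)}$\\
worst convex set for given $\sigma$ & $\sigma^{2\gamma/(2\gamma+1)}$
 & $\sigma L^{1/(2\beta)}$\\
worst fixed convex set & $\sigma^{2\gamma/(2\gamma+1)}$
 & $\sigma L^{(1-\beta)/(2\beta)}$\\
worst fixed set & $\sigma^{2\gamma/(2\gamma+1)}$
 & $\sigma L^{1/(2\beta)}$\\\hline
\end{tabular}
\vspace*{.5\baselineskip}
\caption{\small Equivalent levels of bounded noise on $\varphi$-stable
sets, for $\varphi(t)=t^\nu$. Here $\gamma:=p(2\nu+1)$ and
$L:=\log(1/\sigma)$.}
\label{tab:rates}
\end{table}

For power type decay the four rows agree, and a H\"older stability
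estimate alone guarantees the white noise rate of the source set. For
faster decay the guarantee is weaker by a logarithmic factor, and
convexity is what prevents this loss from being incurred at all noise
levels.

\end{document}
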